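# Exact asymptotics of the worst-case upper tail for suprema of empirical processes with heavy tails on the left

Claude

*Autonomous unpublished manuscript*

*Asymptotique exacte de la pire queue à droite pour les suprema de processus empiriques à queues lourdes sur la gauche*

**Abstract.** We consider suprema of sums of $n$ independent centered variables bounded above by $1$, whose left tails are dominated by a Pareto law of index $p\in\,]1,2[$. We bound the probability that the supremum exceeds its mean by $nx$. The bound is attained up to a factor tending to $1$ when $nx^{p/(p-1)}\to\infty$ and $x$ stays away from $1$. The Pareto scale and the countable index class are arbitrary, and the variables need not be identically distributed.

**Résumé.** Nous considérons des suprema de sommes de $n$ variables indépendantes, centrées, majorées par $1$, dont les queues à gauche sont dominées par une loi de Pareto d'indice $p\in\,]1,2[$. Nous majorons la probabilité que le supremum dépasse sa moyenne de $nx$. La borne est atteinte à un facteur tendant vers $1$ près lorsque $nx^{p/(p-1)}\to\infty$ et que $x$ reste éloigné de $1$.

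## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables in a measurable space $\mathcal X$, with laws $P_1,\dots,P_n$. Consider a nonempty countable class $\mathcal F$ of vectors $f=(f_1,\dots,f_n)$ of measurable functions with $f_k\le1$ and $P_kf_k=0$, and put

$$Z_n:=\sup\Big\{\sum_{k=1}^nf_k(X_k):f\in\mathcal F\Big\}.\tag{1.1}$$

Fix $1<p<2$ and $c>0$, and write $q=p/(p-1)$. This Note determines how large the upper tail of $Z_n-\mathbb EZ_n$ can be when

$$\mathbb P(f_k(X_k)\le-y)\le(c/y)^p\quad\text{for all }y>0,\ k\le n,\ f\in\mathcal F.\tag{1.2}$$

The inequalities of Talagrand [17], Ledoux [7], Bousquet [2] and Klein and Rio [6] require finite variances, which (1.2) does not provide. Finite variances are also assumed in Marchina's results on rate functions [10] and on Fuk–Nagaev inequalities [11]. Bounds without square integrability go back to Rio [15]; see also [5] for a recent one-sided McDiarmid-type inequality with heavy tails.

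The closest result is Theorem 2.1 of Marchina [9]. It concerns identically distributed variables, with $f_1=\dots=f_n$, and assumes

$$c^p\ge(p-1)/(2p-1).\tag{1.3}$$

For small $x$, it bounds $\mathbb P(Z_n-\mathbb EZ_n\ge nx)$ by $\exp(-n\gamma_px^q(1-\varepsilon_p(x)))$, with $\gamma_p$ as in (2.3) below and $\varepsilon_p(x)\to0$ as $x\to0$. For larger $x$ its exponent is affine in $x$. The proof compares $Z_n-\mathbb EZ_n$ with an i.i.d. sum. Combined with Pinelis's tail comparison [14], that proof also gives $e^2/2$ times the least log-concave majorant of the tail of the sum.

We remove (1.3) and the assumption of identical distributions, and we identify the worst-case probability itself. When $nx^q\to\infty$ and $x$ stays away from $1$, it is equivalent to the Bahadur–Rao approximation [1] for an explicit i.i.d. sum. Thus the supremum costs a factor $1+o(1)$, uniformly over all classes. We know of no earlier bound of this precision in the present setting. Worst-case results for general product spaces, such as those of Yu [19], concern the exponent.

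We use the martingale decomposition of [15, 9], the comparison method of [8], and a coupling in the manner of Marton [12] and Dembo [4]. The constant $1$ comes from an analysis of the cases of near equality in the last two arguments.

## 2. Result

Let $\xi$ be a random variable with $\mathbb P(\xi>y)=(c/y)^p$ for $y\ge c$. We work under the following hypotheses, the second of which is weaker than (1.2).

**Assumption 2.1.** For all $f\in\mathcal F$ and $k\le n$, $f_k\le1$ and $P_kf_k=0$.

**Assumption 2.2.** For all $f\in\mathcal F$, $k\le n$ and $y>0$, $\mathbb E(-y-f_k(X_k))_+\le\mathbb E(\xi-y)_+$.

For $\beta\ge c$, define

$$G_\beta=(1+\xi)\mathbf 1_{\xi>\beta},\qquad\mu_\beta=\mathbb EG_\beta=(c/\beta)^p(1+q\beta),\qquad\zeta_\beta=\mu_\beta-G_\beta.$$

Let $b_0>c$ solve $\mu_{b_0}=1$. Condition (1.3) is equivalent to $b_0\ge1$. Set

$$\ell_\beta(t)=\log\mathbb Ee^{t\zeta_\beta},\qquad\ell(t)=\sup_{\beta\ge b_0}\ell_\beta(t),\qquad\ell^*(x)=\sup_{t>0}\,(tx-\ell(t)).\tag{2.1}$$

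By Lemma 3.2 below, for $x\in\,]0,1[$ there is a unique $t>0$ with $\ell'(t)=x$, and a unique $b\ge b_0$ with $\ell_b(t)=\ell(t)$. We put

$$N=nt^2\ell_b''(t).\tag{2.2}$$

On each interval $]0,x_0]$ with $x_0<1$, the ratio $N/(nx^q)$ lies between two positive constants.

**Theorem 2.1.** *Let $1<p<2$, $c>0$ and $0<x_0<1$. There is a constant $C=C(p,c,x_0)$ such that the following holds for all $n\ge1$ and $0<x\le x_0$. Under Assumptions 2.1 and 2.2,*

$$\mathbb P(Z_n-\mathbb EZ_n\ge nx)\le e^{-n\ell^*(x)},\tag{a}$$

$$\mathbb P(Z_n-\mathbb EZ_n\ge nx)\le\big(1+CN^{-1/9}\big)\frac{e^{-n\ell^*(x)}}{\sqrt{2\pi N}}.\tag{b}$$

*Conversely, there are i.i.d. variables and a countable class with $f_1=\dots=f_n$, satisfying both assumptions and (1.2), for which*

$$\mathbb P(Z_n-\mathbb EZ_n\ge nx)\ge\big(1-CN^{-1/2}\big)\frac{e^{-n\ell^*(x)}}{\sqrt{2\pi N}}.\tag{c}$$

In the setting of [9], one has $b=b_0$. Inequality (a) is then the Chernoff bound given by [9, Lemma 3.1], of which both inequalities of [9, Theorem 2.1] are relaxations. Inequality (b) gains a further factor asymptotic to $\sqrt{2\pi N}$, and (c) shows that no constant factor remains to be gained. Unlike the constants in [9], $C$ is not made explicit, so (b) and (c) are informative for large $N$.

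The constants of [9] are

$$\alpha_p=\frac{c^p\,\Gamma(2-p)}{p-1},\qquad\gamma_p=\frac1q(p\alpha_p)^{-1/(p-1)}.\tag{2.3}$$

**Corollary 2.2.** *If $y=y_n\to\infty$ and $y=o(n^{(2-p)(p-1)/(2p)})$, then*

$$\sup\mathbb P(Z_n-\mathbb EZ_n\ge n^{1/p}y)\sim\frac{\exp(-\gamma_py^q)}{\sqrt{2\pi p\gamma_py^q}},$$

*where the supremum is over all laws and classes satisfying Assumptions 2.1 and 2.2.*

The right-hand side is the classical equivalent of the upper tail of the spectrally negative stable law with log-Laplace transform $\alpha_pt^p$ (see [16, Section 1.2]).

**Remark 2.3** *(Role of (1.3)).* Suppose that $b_0<1$. The function $k_t$ in (3.3) satisfies $k_t(b_0)=t(1-b_0)/2+o(t)$, so $b>b_0$ for small $x$. Then $\ell^*(x)$ is strictly smaller than the rate function of $\zeta_{b_0}$, which dominates every $f_k(X_k)$ in the convex order. For such $x$, a supremum can therefore have an exponentially larger tail than any single sum satisfying the assumptions.

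## 3. Proof

For (a) and (b), we may suppose that $\mathcal F$ is finite. Indeed, along an increasing sequence of finite subclasses the centered suprema converge pointwise, and the bounds are continuous in $x$. We may then take $\mathcal X$ Euclidean, since $X_k$ enters only through $(f_k(X_k))_{f\in\mathcal F}$. Put $g_k=1-f_k\ge0$, $G=G_{b_0}$, $\mathcal A_k=\sigma(X_1,\dots,X_k)$, and

$$W=n-Z_n=\min_g\sum_kg_k(X_k).$$

Call a function $g\ge0$ on a probability space $(\mathcal X,P)$ *admissible* if $P\phi(g)\le\mathbb E\phi(G)$ for every convex nondecreasing $\phi$ on $[0,\infty[$. Mixtures and nonnegative minorants of admissible functions are admissible.

Each $g_k$ is admissible. Indeed, the assumptions give $P_k(g_k-y)_+\le\mathbb E(G-y)_+$ for $y=0$ and for $y\ge1+b_0$. Between these values the left side is convex and the right side is affine.

Below, $C$ and $\kappa$ are positive constants that depend only on $p,c,x_0$ and may change from line to line. The proof has six steps:

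1. We study the extremal variables $\zeta_\beta$.
2. We describe the admissible functions that are nearly extremal.
3. We show that the tail of $Z_n$, multiplied by an exponential, is nearly nonincreasing wherever it is not too small.
4. We show that the drift of the Doob martingale under exponential tilting is nearly deterministic.
5. We bound Gaussian averages of the rescaled tail, and deduce (b).
6. We prove (c) and the corollary.

### Step 1: The extremal variables

Let $\rho$ be the density of $\xi$ and let $U$ be uniform on $[0,1]$. Set $M_\beta(t)=\mathbb Ee^{-tG_\beta}$, $b_1=\max(b_0,1)$ and $\zeta_\infty=\mu_\infty=0$. For admissible $g$, define $\beta^\circ(g)\in[b_0,\infty]$ by $\mu_{\beta^\circ(g)}=Pg$, and put $\beta(g)=\min(\beta^\circ(g),b_1)$. The first lemma is a variant of [8, Lemmas 4.3 and 4.6].

**Lemma 3.1.** *If $g$ is admissible and $V\in\mathcal C^3$ satisfies $V,V',V'',V'''\ge0$ on $]-\infty,1]$, then*

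$$PV(Pg-g)\le\mathbb EV(\zeta_{\beta^\circ(g)})\le\mathbb EV(\zeta_{\beta(g)}).$$

**Proof of Lemma 3.1.** The convexity argument above, now on $[0,1+\beta^\circ(g)]$, shows that $G_{\beta^\circ(g)}$ dominates $g$ in the convex order. This gives the first inequality. Next, $\partial_\beta\mu_\beta=-(1+\beta)\rho(\beta)$, whence

$$\partial_\beta\mathbb EV(\zeta_\beta)=\rho(\beta)(1+\beta)\Big(\mathbb EV'(\mu_\beta-(1+\beta)U)-\mathbb EV'(\mu_\beta-G_\beta)\Big).\tag{3.1}$$

The function $y\mapsto V'(\mu_\beta-y)$ is convex and nonincreasing. It lies below its chord on $[0,1+\beta]$, and above the extended chord at all values of $G_\beta$. For $\beta\ge b_1$ we have $(1+\beta)/2\ge\mu_\beta$, so (3.1) is nonpositive. ∎

For $t>0$, let $\Xi_\beta$ have the law of $t(\zeta_\beta-\ell_\beta'(t))$ under the tilted probability $e^{t\zeta_\beta-\ell_\beta(t)}\mathbb P$. It is centered, with variance $\nu_\beta=t^2\ell_\beta''(t)$.

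**Lemma 3.2.** *The supremum defining $\ell(t)$ is attained at a unique $b=b(t)\in[b_0,b_1]$, which is continuous in $t$. The derivative $\ell'(t)=\ell_b'(t)$ is an increasing bijection from $]0,\infty[$ onto $]0,1[$.*

*Put $a_\beta=t(\ell_\beta'(t)-\ell'(t))$. For $t\le t_0$ and $\beta,\beta'\in[b_0,b_1]$, with constants depending on $p,c,t_0$,*

$$\nu_\beta\asymp t^p,\qquad\mathbb E|\Xi_\beta|^3e^{|\Xi_\beta|/4}\le Ct^p,\qquad|a_\beta-a_{\beta'}|+|\nu_\beta-\nu_{\beta'}|\le Ct^2|\beta-\beta'|.$$

*Moreover,*

$$\ell(t)-\ell_\beta(t)\ge\kappa t^2\min(1,(\beta-b)^2)\quad\text{for all }\beta\in[b_0,\infty].\tag{3.2}$$

**Proof of Lemma 3.2.** By (3.1),

$$\partial_\beta e^{\ell_\beta(t)}=\rho(\beta)(1+\beta)te^{t\mu_\beta}k_t(\beta),\qquad k_t(\beta):=\mathbb Ee^{-t(1+\beta)U}-M_\beta(t).\tag{3.3}$$

The function $k_t$ is decreasing, $k_t(b_1)\le0$, and $k_t'\le-\kappa t$ on $[b_0,b_1+1]$ when $t\le t_0$. This gives the unique maximizer and (3.2). It also gives $k_t(b)\le0$, with equality if $b>b_0$.

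Under the tilted probability, $tG_\beta$ has mean at most $t$, an atom at $0$ of mass at least $\mathbb P(\xi\le b_0)$, and the density

$$\frac{pc^pt^p}{M_\beta(t)}\,e^{-y}(y-t)^{-p-1}\asymp t^pe^{-y}y^{-p-1}\qquad(y>t(1+\beta)).\tag{3.4}$$

The two moment estimates follow. Next,

$$\partial_\beta\ell_\beta(z)=\rho(\beta)\Big(\frac{1-e^{-z(1+\beta)}}{M_\beta(z)}-z(1+\beta)\Big).$$

For $\operatorname{Re}z>0$ we have $|M_\beta'(z)|\le1$, and $M_\beta(t)\ge e^{-t}$. So this function is holomorphic and $O(t^2)$ in a disc $|z-t|\le\kappa t$. Cauchy's estimates give the Lipschitz bounds.

Uniqueness and compactness make $b(t)$ continuous, and the envelope theorem gives $\ell'(t)=\ell_b'(t)<1$. As an attained maximum of strictly convex functions, $\ell$ is strictly convex. Integrating $\ell_\beta''$ yields $\ell'(t)\asymp t^{p-1}$ for $t\le t_0$. Finally, $\ell(t)\ge t+\log\mathbb P(\xi\le b_0)$, so $\ell'(t)\to1$ as $t\to\infty$. ∎

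From now on, $\ell'(t_0)=x_0$, $\ell'(t)=x$, $\nu=\nu_b$ and $N=n\nu$. Note that $a_b=0$ and $N\asymp nt^p\asymp nx^q$.

### Step 2: Stability in dimension one

Set $s=1+b$, $R=1/M_b(t)\in[1,e^t]$, and

$$\psi(y)=ty-R(1-e^{-ty}).$$

Since $\psi(s)=-Rts\,k_t(b)$, we have $\psi(s)\ge0$, with equality if $b>b_0$. Let $\Psi(y)=y\psi(s)/s$ on $[0,s]$ and $\Psi=\psi$ on $[s,\infty[$. Then $\Psi$ is convex and nondecreasing, $\Psi\ge\psi$, and

$$\mathbb E\Psi(G)=\mathbb E\psi(G_b)=\ell(t)+\log R+1-R.\tag{3.5}$$

For admissible $g$ and a bounded probability density $r$ with respect to $P$, define the deficits

$$D(g,r)=\ell(t)+P(r\log r)-tP\big(g(1-r)_+\big),\qquad\varepsilon(g)=\ell(t)-\log Pe^{t(Pg-g)}.$$

Let $J(r,y)=r\log(r/y)-r+y$, so that $J(r,y)\ge(\sqrt r-\sqrt y)^2$. Substituting (3.5) gives

$$D(g,r)=\big[\mathbb E\Psi(G)-P\Psi(g)\big]+P\delta,\qquad\delta=\begin{cases}(\Psi-\psi)(g)+J(r,Re^{-tg})&\text{if }r\le1,\\ \Psi(g)+J(r,R)&\text{if }r>1.\end{cases}\tag{3.6}$$

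Similarly, $\log y\le Ry-1-\log R$, applied to $y=Pe^{-tg}$, gives

$$\varepsilon(g)\ge\mathbb E\Psi(G)-P\psi(g)=\big[\mathbb E\Psi(G)-P\Psi(g)\big]+P(\Psi-\psi)(g).\tag{3.7}$$

Every term on the right of (3.6) and (3.7) is nonnegative. Put $h_0=2+e^{t_0}+t_0(1+b_1)$.

**Lemma 3.3.** *Let $h\in[h_0,2h_0]$, $0<\theta\le1/4$ and $I=\{Re^{\theta-h}\le r\le Re^{4\theta-h}\}$. Then $r\le1/2$ on $I$, and*

*(i) $P(I)\ge\kappa_1\theta t^p-CD(g,r)/\theta^2$, for a constant $\kappa_1>0$;*

*(ii) $P(I\cap\{tg>h\})+P(1<r<Re^{-\theta})\le CD(g,r)/\theta^2$.*

**Proof of Lemma 3.3.** The first claim follows from $h_0\ge2+R$. On $\{tg\ge h_0-1\}$ we have $\Psi(g)=\psi(g)\ge1$, hence $\delta\ge\min(1,J(r,Re^{-tg}))$. Let $I'=\{h-3\theta\le tg\le h-2\theta\}$. Then $\delta\ge\kappa\theta^2$ on each of the sets $I\cap\{tg>h\}$, $I'\setminus I$ and $\{1<r<Re^{-\theta}\}$. This proves (ii), and reduces (i) to the same lower bound for $P(I')$.

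Fix a nonzero $\mathcal C^2$ function $\chi$ supported in $[0,1]$, with $0\le\chi\le1$ and $|\chi''|\le1$. Put $\chi_\theta(y)=\chi((ty-h+3\theta)/\theta)$. On the support of $\chi_\theta$ we have $\Psi''\ge t^2e^{-2h_0}$, so $\Psi-e^{-2h_0}\theta^2\chi_\theta$ is convex and nondecreasing. Admissibility and (3.6) yield

$$P(I')\ge P\chi_\theta(g)\ge\mathbb E\chi_\theta(G)-CD(g,r)/\theta^2.$$

The density of $tG$ is at least $\kappa t^p$ on $[h_0-1,2h_0]$, so $\mathbb E\chi_\theta(G)\ge\kappa\theta t^p$. ∎

**Lemma 3.4.** *Let $g,g'$ be admissible on the same space, and put $\Delta=Pg-g$, $\Delta'=Pg'-g'$. Then*

$$|a_{\beta(g)}-a_{\beta(g')}|\le C\big(\varepsilon(g)+\varepsilon(g')+t^2P(|\Delta-\Delta'|\ge1/8)\big).$$

**Proof of Lemma 3.4.** By Lemma 3.2, the left side is at most $Ct^2|Pg-Pg'|$. If $|Pg-Pg'|>1/8$, one of the two means is at distance more than $1/16$ from $\mu_b$. Lemma 3.1 and (3.2) then give $\varepsilon(g)+\varepsilon(g')\ge\kappa t^2$, which suffices. Suppose now that $|Pg-Pg'|\le1/8$.

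Since $\psi''\ge\kappa t^2$ on $[0,s]$, we have $(\Psi-\psi)(y)\ge\kappa t^2y(s-y)_+$, and $\Psi-\kappa t^2(\cdot-s)_+$ is convex and nondecreasing. Thus (3.7) gives

$$t^2P\big(g(s-g)_+\big)+t^2\big|P(g-s)_+-\mathbb E(G-s)_+\big|\le C\varepsilon(g).$$

As $|y-s\mathbf 1_{y>s/2}-(y-s)_+|\le2y(s-y)_+/s$, it follows that

$$t^2\big|Pg-sP(g>s/2)-\mathbb E(G-s)_+\big|\le C\varepsilon(g),$$

and likewise for $g'$. The symmetric difference of $\{g>s/2\}$ and $\{g'>s/2\}$ is contained in $\{s/4\le g\le3s/4\}\cup\{|\Delta-\Delta'|\ge1/8\}$. The first of these two sets has probability at most $C\varepsilon(g)/t^2$. The lemma follows. ∎

### Step 3: Near monotonicity of the rescaled tail

Define

$$S=t(Z_n-\mathbb EZ_n-nx),\qquad u(z)=e^{n\ell^*(x)+z}\,\mathbb P(S\ge z).$$

Inequality (a) says that $u(0)\le1$, and (b) is a bound on $\sqrt{2\pi N}\,u(0)$. Part (ii) below is in the spirit of conditional limit theorems [3]: given a nearly extremal deviation, a typical coordinate nearly follows the tilted law.

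**Lemma 3.5.** *(i) For all $z$, $u(z)\le1$.*

*(ii) Let $N\ge C$ and $\theta=(2\log N/N)^{1/4}$. If $u(z)\ge N^{-2}$ and $h\in[h_0,2h_0]$, then $u(z+h)\le(1+C\theta)u(z)$.*

**Proof of Lemma 3.5.** Let $B=\{S\ge z\}$ have positive probability, and put $Q=\mathbb P(\cdot\mid B)$. Under $Q$, the conditional density of $X_k$ given $\mathcal A_{k-1}$, with respect to $P_k$, is

$$r_k(y)=\mathbb P(B\mid\mathcal A_{k-1},X_k=y)/\mathbb P(B\mid\mathcal A_{k-1}).$$

The chain rule gives $\sum_k\mathbb E_QP_k(r_k\log r_k)=-\log\mathbb P(B)$. Set

$$\tau_k=P_k(1-r_k)_+=P_k(r_k-1)_+,\qquad\omega_k=(1-1/r_k(X_k))_+/\tau_k,$$

with $\omega_k=1$ if $\tau_k=0$. Then $\mathbb E_Q[\omega_k\mid\mathcal A_{k-1}]=1$.

Draw $X$ from $Q$. Given $X$, independently for each $k$, keep $Y_k=X_k$ with probability $\min(1,1/r_k(X_k))$, and otherwise redraw $Y_k$ from $(1-r_k)_+P_k/\tau_k$. Given $(X_j,Y_j)_{j<k}$, the variable $Y_k$ has law $P_k$. Hence $Y$ has the original product law.

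Let $g^*$ be the first minimizer in the definition of $W(X)$. Then $W(Y)-W(X)$ is at most the sum of $g_k^*(Y_k)$ over the redrawn coordinates. Therefore

$$z+tnx\le t(\mathbb E_QZ_n-\mathbb EZ_n)\le t\sum_k\mathbb E_Q\big[\omega_kP_k\big(g_k^*(1-r_k)_+\big)\big].$$

With $D_k=D(g_k^*,r_k)\ge0$, this reads

$$\sum_k\mathbb E_Q[\omega_kD_k]\le-\log u(z),\tag{3.8}$$

which proves (i).

For (ii), put $B'=\{S\ge z+h\}$ and $\pi_k=Q(B'\mid\mathcal A_k)$. If $X\in B'$ and $tg_k^*(y)\le h$, then replacing $X_k$ by $y$ gives a point of $B$. Integrating over $X_{k+1},\dots,X_n$, we get

$$Q(B',\ tg_k^*(y)\le h\mid\mathcal A_k)\le r_k(y)/r_k(X_k)\quad\text{for all }y.\tag{3.9}$$

The squared increments of $(\pi_k)$ have total expectation at most $1$. By (3.8), we can thus fix $k$ such that

$$\mathbb E_Q[\omega_kD_k]\le4(\log N)/n\le C\theta^4t^p,\qquad\mathbb E_Q(\pi_k-\pi_{k-1})^2\le2/n.$$

Write $\tilde Q=\omega_kQ$, with expectation $\tilde{\mathbb E}$. This probability agrees with $Q$ on $\mathcal A_{k-1}$, and has the same conditional law given $\mathcal A_k$. Let $I$ be the set of Lemma 3.3 for $r=r_k$, and let $\Gamma=\{P_k(I)\ge\kappa_1\theta t^p/2\}\in\mathcal A_{k-1}$.

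On $\Gamma$ we have $\tau_k\ge P_k(I)/2\ge\kappa\theta t^p$, and under $\tilde Q$ the conditional density of $X_k$ is $(r_k-1)_+/\tau_k$. Lemma 3.3 gives

$$\tilde Q(\Gamma^c)+\tilde Q\big(\Gamma,\ r_k(X_k)<Re^{-\theta}\big)+\tilde{\mathbb E}\big[\mathbf 1_\Gamma P_k(tg_k^*>h\mid I)\big]\le\frac{C\,\tilde{\mathbb E}D_k}{\theta^3t^p}\le C\theta.$$

On $\Gamma\cap\{r_k(X_k)\ge Re^{-\theta}\}$, averaging (3.9) over $y$ with law $P_k(\cdot\mid I)$ yields

$$\pi_k\le e^{5\theta-h}+\mathbb E_Q\big[P_k(tg_k^*>h\mid I)\mid\mathcal A_k\big].$$

Hence $\tilde{\mathbb E}[\mathbf 1_\Gamma\pi_k]\le e^{-h}+C\theta$. Moreover, $\mathbb E_Q[\omega_k^2\mid\mathcal A_{k-1}]\le1/\tau_k$, so the Cauchy–Schwarz inequality gives

$$\tilde{\mathbb E}\big[\mathbf 1_\Gamma|\pi_k-\pi_{k-1}|\big]\le C(\theta N)^{-1/2}\le C\theta.$$

We conclude that $Q(B')=\tilde{\mathbb E}\pi_{k-1}\le e^{-h}+C\theta$. Since $h\le2h_0$, this is (ii). ∎

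### Step 4: The tilted drift

Let $W^{(k)}=\min_g\sum_{j\ne k}g_j(X_j)$ and $w_k=W-W^{(k)}$. With the other coordinates fixed, $w_k$ lies between $0$ and the $k$-th component of a minimizer for $W^{(k)}$. It is therefore an admissible function of $X_k$. So is $\bar g_k(y)=\mathbb E[w_k\mid\mathcal A_{k-1},X_k=y]$. The Doob decomposition is

$$Z_n-\mathbb EZ_n=\sum_k\Delta_k(X_k),\qquad\Delta_k=P_k\bar g_k-\bar g_k.$$

Put $\varepsilon_k=\varepsilon(\bar g_k)$, which is $\mathcal A_{k-1}$-measurable, and

$$L=e^{S+n\ell^*(x)},\qquad A=\sum_ka_{\beta(\bar g_k)}.$$

**Lemma 3.6.** *For $N\ge C$, there are a real number $a$ and an event $\Omega_0$ such that $|A-a|\le C\log^6N$ on $\Omega_0$ and $\mathbb E[L\mathbf 1_{\Omega_0^c}]\le C/N$.*

**Proof of Lemma 3.6.** Under (1.3), $b_1=b_0$ and $A=0$. If $nt^2\le1$, Lemma 3.2 gives $|A|\le C$. We may thus suppose that $nt^2>1$. Then $\kappa n^{1-p/2}\le N\le Cn$, and $\Lambda:=\log n\asymp\log N$.

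Let $\hat{\mathbb P}$ be the law under which $X_j$ has conditional density

$$\hat r_j=e^{-t\bar g_j}/P_je^{-t\bar g_j}\le e^te^{-t\bar g_j}$$

given $\mathcal A_{j-1}$. Then $L\,d\mathbb P=e^{-\sum_j\varepsilon_j}d\hat{\mathbb P}$. Write $\Omega_1=\{\sum_j\varepsilon_j\le\Lambda\}$.

*Two projection bounds.* For $d=(d_1,\dots,d_n)$ with $d_k\in\mathbb L^1(P_k)$, put $\|d\|_H^2=\sum_kP_kd_k^2$ and

$$\|d\|_*=\sup\Big\{\sum_kP_k(d_k\alpha_k):|\alpha_k|\le1,\ \sum_kP_k\alpha_k^2\le1\Big\}\le\|d\|_H.$$

For an integrable function $\phi$ of the sample, let $\Pi\phi=(\mathbb E[\phi\mid X_k=\cdot]-\mathbb E\phi)_{k\le n}$. With $p'=(1+p)/2$ and norms taken under $\mathbb P$,

$$\|\Pi\phi\|_H\le\|\phi\|_2,\qquad\|\Pi\phi\|_*\le C\Lambda\|\phi\|_1+n^{-3}\|\phi\|_{p'}.\tag{3.10}$$

The first bound is Bessel's inequality. The second is a version of Talagrand's level-one inequality [18]. To prove it, note that the sum defining $\|\Pi\phi\|_*$ equals $\mathbb E[\phi T]$, where $T=\sum_k(\alpha_k(X_k)-P_k\alpha_k)$ satisfies $\mathbb Ee^{|T|}\le C$. Split according to whether $|T|\le C\Lambda$, and use Hölder's inequality on the complement.

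*Decomposition.* Freeze $X_1,\dots,X_{j-1}$ and set $X_j=y$. Regard $\eta_j(y)=t(w_j-\bar g_j(y))$ as a centered function of $X_{j+1},\dots,X_n$, and let $\mathbb E'$ integrate these variables under $\mathbb P$.

Revealing $X_j$ changes the conditional first-order projection of $tZ_n$ on each coordinate $k>j$ by the $k$-th component of $\int\Pi\eta_j\,dP_j-\Pi\eta_j(X_j)$. Summing over $j$, with $\Delta=(\Delta_k)_{k\le n}$, we obtain

$$t(\Delta-\Pi Z_n)=\sum_j\Pi\Big[\int\eta_j(1-\hat r_j)\,dP_j\Big]-\sum_j\Big(\Pi\eta_j(X_j)-\int\Pi\eta_j\,\hat r_j\,dP_j\Big).\tag{3.11}$$

Here $\Pi Z_n$ is deterministic.

*The first sum.* Set $\phi_j=\ell(t)+P_j(\hat r_j\log\hat r_j)-tP_j(w_j(1-\hat r_j))$. Then $0\le D(w_j,\hat r_j)\le\phi_j\le C$ and $\mathbb E'\phi_j=\varepsilon_j$. The $j$-th bracket in (3.11) equals $\varepsilon_j-\phi_j$. By (3.10), the first sum has $*$-norm at most $C\Lambda^2$ on $\Omega_1$.

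*The second sum.* Admissibility of $w_j$ and (3.7) give

$$\varepsilon_j\ge\int\big(\mathbb E'\psi(w_j)-\psi(\bar g_j)\big)dP_j=\int Re^{-t\bar g_j}\,\mathbb E'\big[e^{-\eta_j}-1+\eta_j\big]dP_j.$$

Split $\eta_j=\eta_j'+\eta_j''$, where $\eta_j'=\eta_j\mathbf 1_{|\eta_j|\le1}$. Since $e^{-y}-1+y\ge\kappa\min(y^2,|y|)$,

$$\int\mathbb E'\big[\eta_j'^{\,2}+|\eta_j''|\big]\hat r_j\,dP_j\le C\varepsilon_j.\tag{3.12}$$

Consider the contribution of $\eta'$, keeping the $j$-th term only when $\varepsilon_1+\dots+\varepsilon_j\le\Lambda$. It is a $\hat{\mathbb P}$-martingale in a separable Hilbert space. By (3.10) and (3.12), its increments have $H$-norm at most $2$ and total conditional variance at most $v=C\Lambda$. For such a martingale, Pinelis's inequality [13, Theorem 3.4] bounds the probability that the norm exceeds $y$ by $2\exp(-y^2/(2v+4y/3))$. The norm is thus at most $C\Lambda$, outside an event of $\hat{\mathbb P}$-probability $1/n$.

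For $\eta''$, put $m_j=\mathbb E'|\eta_j''|\le2t\bar g_j$ and $m_j'=(\mathbb E'|\eta_j|^{p'})^{1/p'}$. Then

$$\|\Pi\eta_j''\|_*\le C\Lambda m_j+n^{-3}m_j',\qquad P_j(m_j\hat r_j)\le C\varepsilon_j,\qquad P_j(m_j'\hat r_j)\le C,$$

the last bound because $\mathbb EG^{p'}<\infty$. Let $\vartheta_j=\min(1,m_j(X_j)/(4\Lambda))$. Outside an event of $\hat{\mathbb P}$-probability $C/n$,

$$\sum_jm_j'(X_j)\le n^2,\qquad\max_jt\bar g_j(X_j)\le2\Lambda,\qquad\sum_j\vartheta_j\le\Lambda+2\sum_j\hat{\mathbb E}[\vartheta_j\mid\mathcal A_{j-1}].$$

These follow respectively from Markov's inequality, from $\hat r_j\le e^te^{-t\bar g_j}$, and from the supermartingale $\exp\sum_j(\vartheta_j-2\hat{\mathbb E}[\vartheta_j\mid\mathcal A_{j-1}])$. On $\Omega_1$ they imply $\sum_jm_j(X_j)\le C\Lambda^2$. The contribution of $\eta''$ then has $*$-norm at most $C\Lambda^3$.

*Conclusion.* We have found $\Omega_0\subset\Omega_1$, with $\hat{\mathbb P}(\Omega_1\setminus\Omega_0)\le C/n$, on which $\|t(\Delta-\Pi Z_n)\|_*\le C\Lambda^3$. It satisfies $\mathbb E[L\mathbf 1_{\Omega_0^c}]\le e^{-\Lambda}+C/n\le C/N$.

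Take two points of $\Omega_0$, with associated values $(\Delta,A)$ and $(\Delta',A')$. Let $m=\sum_kP_k(|\Delta_k-\Delta_k'|\ge1/8)$. In the definition of $\|t(\Delta-\Delta')\|_*$, choose

$$\alpha_k=\operatorname{sign}(\Delta_k-\Delta_k')\,\mathbf 1_{|\Delta_k-\Delta_k'|\ge1/8}\big/\max(1,\sqrt m).$$

This gives $t\min(m,\sqrt m)\le C\Lambda^3$, hence $t^2m\le C\Lambda^6$. Summing Lemma 3.4 over $k$ yields $|A-A'|\le C\Lambda^6$. It remains to take for $a$ any value of $A$ on $\Omega_0$ (or $a=0$ if $\Omega_0$ is empty). ∎

### Step 5: Gaussian averages and proof of (b)

Let $\varphi_v$ be the centered Gaussian density of variance $v$, and put $K=N^{1/8}$.

**Lemma 3.7.** *For $N\ge C$ and every real $z$,*

$$\int u(y)\varphi_{K^2}(y-z)\,dy\le\frac{1+CN^{-1/9}}{\sqrt{2\pi N}}.$$

**Proof of Lemma 3.7.** We use a Lindeberg-type induction. For $v\ge K^2$, let $F_v=\varphi_v+1/N$. Considering separately $|y|\le2\sqrt{v\log N}$ and its complement, one finds

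$$|F_v^{(j)}(y)|\le\lambda_v^jF_v(y)\quad(1\le j\le4),\qquad\lambda_v:=C\sqrt{(\log N)/v}\le1/4.$$

In particular, $F_v(y+y')\le e^{\lambda_v|y'|}F_v(y)$.

Condition on $\mathcal A_{k-1}$ and write $\beta=\beta(\bar g_k)$. For real $z$, set

$$V(y)=e^{ty-\ell(t)}F_v\big(z+t(y-x)-a_\beta\big).$$

Its first three derivatives are nonnegative, because $(1+\lambda_v)^3<2$. Lemma 3.1, Taylor's formula and Lemma 3.2 give

$$P_kV(\Delta_k)\le e^{\ell_\beta(t)-\ell(t)}\,\mathbb EF_v(z+\Xi_\beta)\le F_v(z)\exp\Big(-\kappa t^2(\beta-b)^2+\frac{\nu_\beta F_v''(z)}{2F_v(z)}+C\nu\lambda_v^3\Big).$$

Replacing $\nu_\beta$ by $\nu$ costs at most $Ct^2\lambda_v^2|\beta-b|$ in the exponent. Together with the negative term, this is at most $Ct^2\lambda_v^4\le C\nu\lambda_v^3$. By the heat equation, $\partial_v\log F_v=F_v''/(2F_v)$ and $|\partial_v^2\log F_v|\le\lambda_v^4$. Hence

$$P_kV(\Delta_k)\le F_{v+\nu}(z)\exp(C\nu\lambda_v^3).$$

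Apply this for $k=n,\dots,1$, with $v=K^2+(n-k)\nu$. The terms $\nu\lambda_v^3$ add up to at most $C(\log N)^{3/2}/K$. For every $z$, we obtain

$$\mathbb E\big[LF_{K^2}(S-A-z)\big]\le\Big(\frac1{\sqrt{2\pi N}}+\frac1N\Big)\exp\big(C(\log N)^{3/2}/K\big).$$

On $\Omega_0$, replacing $A$ by $a$ costs a factor at most $\exp(C\lambda_{K^2}\log^6N)$. On $\Omega_0^c$, we use $\varphi_{K^2}\le1$ and Lemma 3.6. Since $(\log N)^7/K\le CN^{-1/9}$,

$$\sup_z\mathbb E\big[L\varphi_{K^2}(S-z)\big]\le\frac{1+CN^{-1/9}}{\sqrt{2\pi N}}.$$

By Fubini's theorem, the integral in the lemma equals $\int_0^\infty e^{-h}\,\mathbb E[L\varphi_{K^2}(S-h-z)]\,dh$. ∎

We can now prove (b). For bounded $N$, it follows from (a) by enlarging $C$. So let $N$ be large, and suppose that $u(0)\ge1/N$, since otherwise there is nothing to prove. We claim that

$$u(-h)\ge(1+C\theta)^{-h/h_0}u(0)\ge(1-CN^{-1/9})u(0)\quad\text{for }h_0\le h\le2K\log N.\tag{3.13}$$

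The second inequality follows from the values of $K$ and $\theta$. For the first, divide $[-h,0]$ into $\lfloor h/h_0\rfloor$ equal intervals, whose length $h'$ lies in $[h_0,2h_0]$. Apply Lemma 3.5 (ii) from right to left. Its hypothesis holds by induction: if $u(z)\ge1/(2N)$, then $u(z-h')\ge e^{-2h_0}u(z)\ge N^{-2}$.

The Gaussian law with mean $-K\log N$ and variance $K^2$ gives mass at least $1-1/N$ to $[-2K\log N,-h_0]$. Integrating (3.13) against it and using Lemma 3.7 proves (b).

### Step 6: Lower bound and stable range

Let the $X_k$ be independent copies of $\xi$, on $\mathcal X=[c,\infty[$. Let $O$ range over the finite unions of open intervals with rational endpoints such that $\mathbb E[(1+\xi)\mathbf 1_{\xi\notin O}]\ge1$. As $\mu_b\le1$, we can choose $\lambda_O\in[0,1]$ so that

$$g_O(y)=(1+y)\big(\mathbf 1_{y>b}+\lambda_O\mathbf 1_{y\le b,\ y\notin O}\big)$$

has mean $1$. The functions $f_O=1-g_O$ are centered and satisfy $-y\le f_O(y)\le1$. Both assumptions and (1.2) therefore hold.

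Since $\mathbb E(1+\xi)>1$, every finite set is covered by one of the sets $O$. Thus $W=\sum_k(1+X_k)\mathbf 1_{X_k>b}$, and $Z_n-\mathbb EZ_n$ is a sum of $n$ independent copies of $\zeta_b$. Consequently,

$$u(0)=\mathbb E\big[e^{-\Sigma}\mathbf 1_{\Sigma\ge0}\big],$$

where $\Sigma$ is a sum of $n$ independent copies of $\Xi_b$.

It remains to carry out the Bahadur–Rao computation uniformly in $t$, for large $N$. Let $\Phi$ be the characteristic function of $\Xi_b$. By (3.4), this variable has an atom of mass at least $\kappa$, and a density at least $\kappa\nu$ on an interval of length $1$. Writing $1-|\Phi(y)|^2=\mathbb E[1-\cos y(\Xi_b-\Xi_b')]$ with an independent copy $\Xi_b'$, we get

$$1-|\Phi(y)|^2\ge\kappa\nu\min(y^2,1).$$

With $\mathbb E|\Xi_b|^3\le C\nu$, this shows that $|\Phi(y)^n-e^{-Ny^2/2}|$ is at most $CN|y|^3e^{-\kappa Ny^2}$ for $|y|\le1$, and at most $2e^{-\kappa N}$ otherwise.

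The function $\phi(y)=e^{-y}\min(Ny_+,1)$ has a Fourier transform bounded in modulus by $\min(1,2N/(1+y^2))$. Fourier inversion gives

$$u(0)\ge\mathbb E\phi(\Sigma)\ge\int\phi\,\varphi_N-\frac CN\ge\frac{1-CN^{-1/2}}{\sqrt{2\pi N}}.$$

This proves (c) and completes the proof of Theorem 2.1. ∎

**Proof of Corollary 2.2.** Put $\phi(y)=e^{-y}-1+y$. Uniformly in $\beta\in[b_0,b_1]$, as $t\to0$,

$$\mathbb E\phi(tG_\beta)=pc^p\int_0^\infty\phi(ty)y^{-p-1}dy+O(t^2)=\alpha_pt^p+O(t^2).$$

Hence $\ell(t)=\alpha_pt^p+O(t^2)$. Both $tx-\ell(t)$ and $tx-\alpha_pt^p$ are maximal at points of order $x^{1/(p-1)}$, so

$$\ell^*(x)=\gamma_px^q+O(x^{2/(p-1)}).$$

Next, (3.4) and dominated convergence give $\nu_\beta\sim p(p-1)\alpha_pt^p$ uniformly in $\beta$. Thus $x\sim p\alpha_pt^{p-1}$ and $N\sim p\gamma_pnx^q$. For $x=n^{-1/q}y$, we have $nx^q=y^q\to\infty$ and $nx^{2/(p-1)}\to0$. The corollary follows from (b) and (c). ∎

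## References

[1] R.R. Bahadur, R. Ranga Rao, On deviations of the sample mean, Ann. Math. Stat. 31 (1960) 1015–1027.

[2] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, C. R. Acad. Sci. Paris, Ser. I 334 (2002) 495–500.

[3] I. Csiszár, Sanov property, generalized I-projection and a conditional limit theorem, Ann. Probab. 12 (1984) 768–793.

[4] A. Dembo, Information inequalities and concentration of measure, Ann. Probab. 25 (1997) 927–939.

[5] H. Eshima, A.R. Esposito, A. Paudice, A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization, arXiv:2610.21103, 2026.

[6] T. Klein, E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005) 1060–1077.

[7] M. Ledoux, On Talagrand's deviation inequalities for product measures, ESAIM Probab. Stat. 1 (1995–1997) 63–87.

[8] A. Marchina, Concentration inequalities for separately convex functions, Bernoulli 24 (2018) 2906–2933.

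[9] A. Marchina, An exponential inequality for suprema of empirical processes with heavy tails on the left, C. R. Acad. Sci. Paris, Ser. I 357 (2019) 537–544.

[10] A. Marchina, About the rate function in concentration inequalities for suprema of bounded empirical processes, Stoch. Process. Appl. 129 (2019) 3967–3980.

[11] A. Marchina, Concentration inequalities for suprema of unbounded empirical processes, Ann. Henri Lebesgue 4 (2021) 831–861.

[12] K. Marton, A measure concentration inequality for contracting Markov chains, Geom. Funct. Anal. 6 (1996) 556–571.

[13] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[14] I. Pinelis, Optimal tail comparison based on comparison of moments, in: High Dimensional Probability, Birkhäuser, 1998, pp. 297–314.

[15] E. Rio, Inégalités exponentielles pour les processus empiriques, C. R. Acad. Sci. Paris, Ser. I 330 (2000) 597–600.

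[16] G. Samorodnitsky, M.S. Taqqu, Stable Non-Gaussian Random Processes, Chapman & Hall, New York, 1994.

[17] M. Talagrand, New concentration inequalities in product spaces, Invent. Math. 126 (1996) 505–563.

[18] M. Talagrand, How much are increasing sets positively correlated?, Combinatorica 16 (1996) 243–258.

[19] L. Yu, Exact exponents for concentration and isoperimetry in product Polish spaces, arXiv:2205.07596, 2022.
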